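# Limit Shapes of Relational Marginal Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

The relational marginal polytope of a list of first-order formulas collects the formula frequencies that a distribution over possible worlds can have in expectation. As the domain grows, these polytopes converge to a convex set, and the value of the associated maximum-entropy problem converges to a concave function on that set. We answer two questions: (i) Which convex bodies are such limits? (ii) Which functions are such limiting entropies? Up to rescaling, both have the same answer: exactly those that can be approximated within $1/n$ in nondeterministic time polynomial in $n$. Apart from convexity, the only restriction is therefore computational. The main tool is a linear error bound for relational statistics, which we obtain from a probabilistically checkable form of Fagin's theorem. As a consequence, every efficiently computable monotone curve, suitably normalized, describes how the frequency of some formula responds to its weight in a Markov logic network.

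## 1 Introduction

This paper determines the shapes that *relational marginal polytopes* (Kuželka et al. 2018) can take on large domains. A Markov logic network (Richardson and Domingos 2006) can be specified by the expected frequencies of its formulas instead of their weights, but not all frequencies are consistent. For example, if $sm(x)$ has expected frequency $0.1$, then that of $sm(x)\wedge sm(y)$ must lie between $0.01$ and $0.1$. The consistent vectors form the relational marginal polytope. At an interior point, the Markov logic network is the distribution of maximum entropy with those frequencies.

Kuželka and Wang (2020) proved that the polytope can be constructed in time polynomial in the domain size whenever the partition function can be computed in such time. They also proved that testing containment is hard in general, unless $\mathbf{ETIME}=\mathbf{NETIME}$. Their hard instances come from the theorem of Jones and Selman (1974), by which the spectra of first-order sentences are exactly the sets in $\mathbf{NETIME}$. We show that the polytopes themselves obey an exact characterization of this kind.

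Frequencies are meant to be used across domain sizes, so the natural object is the limit of the polytopes. Its interior is where the weight-learning guarantee of Kuželka and Kungurtsev (2019, Remark 13) holds uniformly in the domain size. Its points are the statistics of projective models (Jaeger and Schulte 2020). For graphs it was studied by Engström and Norén (2010).

Earlier work shows that these limits can be complicated. The validity of linear inequalities between graph densities is undecidable (Hatami and Norine 2011). The unique minimizer of a linear combination of densities can contain any graph limit (Cooper, Král', and Martins 2018). Finite hypergraph Turán problems can encode Turing machines and can have transcendental values (see Li and Liu 2026 and the references there). Such results control one optimizer or one optimal value. To prescribe a whole limit, a single list of formulas must give the right optimum in every direction at once.

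Our contributions are as follows. (i) A convex body in the open unit cube is a limit of relational marginal polytopes if and only if it can be approximated in nondeterministic polynomial time. The only hard constraint needed is that one predicate is a linear order, and a version without hard constraints also holds. (ii) The same condition characterizes the limiting maximum entropy, and hence the limiting free energy of Markov logic networks. For instance, a network with one soft formula can have a first-order phase transition at every rational weight in an interval.

The formulas we construct are large. The results describe the expressive power of the formalism and are not meant as a modelling recipe.

## 2 Preliminaries

### 2.1 First-Order Logic

Languages have finitely many predicates, each of positive arity, and no constants or function symbols. Equality is allowed unless we say otherwise. We write $[n]=\{1,\dots,n\}$. For a quantifier-free formula $\alpha$ and a finite world $\omega$, let $Q(\alpha,\omega)$ be the probability that $\alpha$ holds when its variables receive independent uniform elements of the domain.

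A *specification* $(\Phi,\Gamma)$ consists of a list $\Phi=(\alpha_1,\dots,\alpha_m)$ of quantifier-free formulas and a universal sentence $\Gamma$, the *hard constraints*, that has models of every finite size. We omit $\Gamma$ when it is trivial. We write $\Omega_n$ for the set of models of $\Gamma$ on $[n]$, $Q(\Phi,\omega)$ for the vector of frequencies, and $r$ for the largest arity in the specification.

### 2.2 Markov Logic Networks and Relational Marginal Problems

The *relational marginal problem* asks for a distribution $p$ on $\Omega_n$ of maximum entropy $H(p)$, subject to $\mathbb E_p\,Q(\Phi,\omega)=\theta$. We measure entropy in bits, so $H(p)=O(n^r)$.

On the same scale, the Markov logic network (MLN) with weights $\lambda\in\mathbb R^m$ gives $\omega\in\Omega_n$ the probability $2^{n^r\langle\lambda,Q(\Phi,\omega)\rangle}/Z_n(\lambda)$, where $Z_n(\lambda)$ is the partition function. The Gibbs variational principle links the two:

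$$n^{-r}\log_2 Z_n(\lambda)=\max_p\big(\langle\lambda,\mathbb E_p\,Q(\Phi,\omega)\rangle+n^{-r}H(p)\big).\tag{1}$$

### 2.3 NP-Approximable Sets

Distances between points are in the maximum norm, and convergence of compact sets is in the Hausdorff distance. A *convex body* is a compact convex set with non-empty interior.

**Definition 1 (NP-approximability).** A non-empty compact set $X\subseteq\mathbb R^m$ is *NP-approximable* if there is a nondeterministic machine that, on input $n$, runs in time polynomial in $n$, and whose accepting runs output rational points that together form a set within Hausdorff distance $1/n$ of $X$.

With $n$ written in binary, this is the time bound of $\mathbf{NETIME}$. A related notion for real numbers goes back to Ko (1982). Error $O(1/n)$ is enough in the definition, so the class is closed under Lipschitz maps that are computable in polynomial time on rational points.

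### 2.4 Tools from Probability and Combinatorics

For a set $e$ of between $1$ and $r$ domain elements, the *block* of $e$ consists of the ground atoms whose set of arguments is exactly $e$. A *value* of the block is a truth assignment to these atoms. Blocks with $|e|=r$ are *top blocks*. We use five classical results.

- **Aldous–Hoover theorem** (Kallenberg 2005, Chapter 7; see also Jaeger and Schulte 2020). Let a random world on $\mathbb N$ have a permutation-invariant law. It can then be generated from independent uniform variables $\xi_e\in[0,1]$, $0\le|e|\le r$, so that the block of $e$ is a Borel function of $(\xi_{e'})_{e'\subseteq e}$. When the elements of $e$ are listed in increasing order, the function depends only on $|e|$.
- **Shearer's inequality** (Chung et al. 1986). If each of finitely many random variables lies in exactly $d$ of some given subfamilies, then $d$ times the joint entropy is at most the sum of the entropies of the subfamilies.
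- **Erdős's theorem** (1964). Fix $n$, $M$ and $\varepsilon>0$. If $I_1,\dots,I_n$ are large enough sets of equal size, every subset of $I_1\times\dots\times I_n$ of density at least $\varepsilon$ contains a product of $M$-element sets.
- **Product Ramsey theorem** (Graham, Rothschild, and Spencer 1990). Fix $k_1,\dots,k_n$, $M$ and a number of colours. If the sets $I_i$ are large enough, every colouring of $\prod_i\binom{I_i}{k_i}$ is constant on $\prod_i\binom{J_i}{k_i}$ for some $M$-element sets $J_i\subseteq I_i$.
- **Schwartz–Zippel lemma.** A non-zero polynomial of total degree $d$ over $\mathbb F_q$ vanishes on at most a fraction $d/q$ of all points.

## 3 Relational Marginal Polytopes and Their Limits

**Definition 2 (Polytope and entropy body).** For a specification $(\Phi,\Gamma)$, let

$$\mathbf{RMP}_n(\Phi,\Gamma)=\operatorname{conv}\{Q(\Phi,\omega):\omega\in\Omega_n\},$$

$$\mathbf{ENT}_n(\Phi,\Gamma)=\{(\mathbb E_p\,Q(\Phi,\omega),h): p\text{ is a distribution on }\Omega_n,\ 0\le h\le n^{-r}H(p)\}.$$

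Both sets are compact and convex. The second projects onto the first, and its upper boundary is the normalized value of the relational marginal problem.

**Example.** Let $\Gamma$ say that *friends* is symmetric and irreflexive, and let $\Phi$ describe an edge and a triangle. The polytopes converge to the convex hull of $(1,1)$ and the points $\big(\frac{j-1}{j},\frac{(j-1)(j-2)}{j^2}\big)$, $j\ge1$ (Bollobás 1976). So the limit need not be a polytope.

We can now state the main results.

**Theorem 1.** *For every specification, $\mathbf{RMP}_n$ and $\mathbf{ENT}_n$ converge as $n\to\infty$. The limits $\mathbf{RMP}_\infty$ and $\mathbf{ENT}_\infty$ are NP-approximable.*

**Theorem 2.** *For a convex body $K\subseteq(0,1)^m$, the following are equivalent.*

1. *$K$ is NP-approximable.*
2. *$K=\mathbf{RMP}_\infty(\Phi,\Gamma)$ for some specification.*
3. *The pyramid $\{(a,a\theta):a\in[0,1],\ \theta\in K\}$ equals $\mathbf{RMP}_\infty(\Phi)$ for some list of $m+1$ equality-free formulas, with no hard constraints.*

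*In statement 2, $\Gamma$ can be taken to say only that one binary predicate is a linear order.*

**Theorem 3.** *Let $K\subseteq(0,1)^m$ be a convex body, and let $s:K\to\mathbb R$ be concave and upper semicontinuous, with $\inf s>0$. The set*

$$\operatorname{hyp}(s)=\{(\theta,h):\theta\in K,\ 0\le h\le s(\theta)\}$$

*equals $\mathbf{ENT}_\infty(\Phi,\Gamma)$ for some specification if and only if it is NP-approximable.*

The conditions $K\subseteq(0,1)^m$ and $\inf s>0$ can always be met by a rational rescaling and shift. Statement 3 cannot use $K$ itself, because without hard constraints the empty world puts a corner of the cube into the limit.

For instance, there are two formulas on ordered domains whose limit is exactly a disc. On the other hand, an NP-approximable set can be approximated deterministically in time $2^{\mathrm{poly}(n)}$. By the time hierarchy theorem, some computable intervals are therefore not limits.

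## 4 Limits Are NP-Approximable

*Proof idea.* A certificate for a point is a small distribution with independent blocks, together with a rule for blowing it up without violating $\Gamma$. Such certificates can be sampled from an infinite exchangeable world. For graphs, the entropy calculation below is well known (Aldous 1985), as is the resulting variational formula (Chatterjee and Diaconis 2013).

*Proof of Theorem 1.* Let $k\ge r$ bound the number of variables in $\Gamma$ and in each $\alpha_i$. Fix $n\ge k$.

A *palette* assigns to every block a non-empty set of allowed values. It is *admissible* if every world made of allowed values satisfies $\Gamma$. This can be checked on subsets of at most $k$ elements. A palette on $[n]\times[M]$ is *homogeneous* if it is preserved by every bijection between two subsets that fixes first coordinates and keeps the order inside each *part* $\{i\}\times[M]$.

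A *template* consists of an admissible homogeneous palette on $[n]\times[k]$ and a distribution $\pi$ on worlds over $[n]\times\{1\}$ whose blocks are independent and take allowed values. Let $\theta(\pi)$ list the expected fractions of satisfied injective groundings of the $\alpha_i$. Let $h(\pi)$ be the mean entropy of a top block, divided by $r!$. Let $Y_n$ be the convex hull of the points $(\theta(\pi),0)$ and $(\theta(\pi),h(\pi))$ over all templates. It is compact.

**Templates can be blown up.** The palette of a template extends homogeneously to $[n]\times[M]$. The extension is admissible, since any $k$ elements can be moved into $[n]\times[k]$. Choose $n'$ elements, divided as evenly as possible among the parts. If $e$ meets each part at most once, give its block the law of the corresponding block of $\pi$, independently of the others. Give all other blocks fixed allowed values.

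A random $k$-tuple meets some part twice with probability $O(1/n)$. Hence, for all large $n'$, every point of $Y_n$ is within $O(1/n)$ of $\mathbf{ENT}_{n'}$.

**Limit points lie in $Y_n$.** Let $(\theta,h)$ be a limit of points of $\mathbf{ENT}_{n'}$ along a subsequence. Symmetrize the underlying distributions, which keeps their statistics and does not lower their entropy. Along a further subsequence, all finite marginals converge. The limit is an exchangeable world $\omega$ on $\mathbb N$. It satisfies $\Gamma$ almost surely, and each injective grounding of $\alpha_i$ holds in it with probability $\theta_i$.

Let $H_l$ be the joint entropy of the top blocks of $\omega$ inside $[l]$. On $[n']$, the other blocks carry only $O(n'^{\,r-1})$ bits. Shearer's inequality, applied to the $l$-subsets of $[n']$, therefore gives $r!\,h\le H_l/\binom lr$ for every $l\ge r$.

Represent $\omega$ by the Aldous–Hoover theorem. Let $\omega_{[r]}$ be the block of $[r]$, and let $\xi^b_e$ be the first $b$ bits of $\xi_e$. The chain rule gives

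$$H_l\le O(b\,l^{r-1})+\binom lr\,H\big(\omega_{[r]}\mid \xi^b_e,\ e\subsetneq[r]\big).$$

Let $l\to\infty$ and then $b\to\infty$. By martingale convergence,

$$r!\,h\le H(\omega_{[r]}\mid\xi_e,\ e\subsetneq[r]).$$

Conditionally on all $\xi_e$ with $|e|<r$, the blocks are independent. Let $\pi$ be the conditional law of the world on $[n]$. We have shown that $\mathbb E\,\theta(\pi)=\theta$ and $\mathbb E\,h(\pi)\ge h$. To conclude that $(\theta,h)\in Y_n$, it remains to show that $\pi$ almost surely belongs to a template.

The conditional supports of the blocks form a random palette on $\mathbb N$, which is almost surely admissible. Suppose that its restriction to $[n]$ equals $T$ with probability $\varepsilon>0$. Take long intervals $I_1<\dots<I_n$ of equal length. Every tuple in their product induces $T$ with probability $\varepsilon$. So in some admissible outcome, at least a fraction $\varepsilon$ of these tuples induce $T$.

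By Erdős's theorem, we can pass to large subsets of the $I_i$ on which all these tuples induce $T$. Now apply the product Ramsey theorem once for each $(k_1,\dots,k_n)$ with sum between $1$ and $r$, colouring a set by the allowed values of its block. This leaves an admissible homogeneous palette on $[n]\times[k]$ that extends $T$, as required.

**The algorithm.** Let $E$ be the set of all subsequential limit points. By compactness, every point of $\mathbf{ENT}_{n'}$ is within $o(1)$ of $E$. The two preceding steps now show that $\mathbf{ENT}_{n'}\to E$, and that $Y_n$ is within Hausdorff distance $O(1/n)$ of $E$.

By Carathéodory's theorem, each point of $Y_n$ is a convex combination of $m+2$ of its generating points. Rounding the coefficients and the block probabilities to multiples of $n^{-2}$, without enlarging supports, moves the point by $O(1/n)$. A machine can guess the rounded templates and coefficients, check them, and evaluate the combination within $1/n$ in polynomial time. Projection gives the claims about $\mathbf{RMP}_n$. ∎

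## 5 A Robust Version of Fagin's Theorem

For the converse we must verify computations by formulas. In the usual encoding, a false computation of length $N^e$ may violate only a fraction $N^{-\Omega(e)}$ of the groundings. We need an exponent that does not depend on $e$.

In this section, structures have domain $[N]$ and built-in predicates $\mathit{first}$, $\mathit{last}$, $\mathit{succ}$ and $<$. A word $w\in(\{0,1\}^m)^N$ is such a structure with unary predicates $B_1,\dots,B_m$. An *expansion* also interprets some auxiliary predicates. A formula is *plain* if it is quantifier-free and equality-free, and no atom in it repeats a variable. The next two lemmas are standard, and we prove them in the appendix in the form that we need.

**Lemma 1.** *For all $a,e$ there is a number $\ell(a,e)$ such that the following holds. Consider a property of structures with any fixed number of input predicates of arity at most $a$, decided by a nondeterministic Turing machine in time $O(N^e)$. There is a plain formula $\varphi$ with $\ell(a,e)$ variables such that, for large $N$, a structure has the property if and only if some expansion satisfies all groundings of $\varphi$. The auxiliary predicates have arity at least two.*

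**Lemma 2.** *For each $a\ge2$ there is a constant $C_a$ such that the following holds whenever $d\ge1$ and $q\ge4ad$. Suppose that $T:\mathbb F_q^a\to\mathbb F_q$ has degree at most $d$ in each variable on all but a fraction $\varepsilon$ of the axis-parallel planes. Then $T$ agrees with a polynomial of degree at most $d$ in each variable on all but a fraction $C_a\varepsilon$ of the points.*

**Theorem 4.** *There is an absolute positive integer $c_0$ such that every language $\mathcal L\in\mathbf{NP}$ over $\{0,1\}^m$ has a plain formula $\psi$ with the following properties, for all large $N$ and all words $w$ of length $N$.*

- *If $w\in\mathcal L$, some expansion of $w$ satisfies all groundings of $\psi$.*
- *If $w\notin\mathcal L$, every expansion violates at least a fraction $N^{-c_0}$ of them.*

*Proof idea.* We arithmetize Fagin's formula as in Babai, Fortnow, and Lund (1991). Vanishing on a grid is certified by the identity of Alon (1999), as in Ben-Sasson and Sudan (2008). The resulting test reads only a constant number of planes, so a second use of Lemma 1 encodes it with an absolute number of additional variables.

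*Proof.* Let $\varphi(x_1,\dots,x_\ell)$ be the formula for $\mathcal L$ from Lemma 1. Let $q$ be the largest prime with $q\le N^2$, so that $q>N^2/2$, and regard $[N]$ as a subset of $\mathbb F_q$. The truth table of each predicate extends uniquely to a polynomial of degree less than $N$ in each variable.

**Arithmetization.** We use the following expressions $W$ in the atoms. One is the multilinear polynomial that equals $0$ when $\varphi$ is true and $1$ when it is false. The others are $R(x_1,\dots,x_a)^2-R(x_1,\dots,x_a)$, one for each auxiliary predicate $R$.

Suppose that an expansion satisfies all groundings of $\varphi$. After the extensions are substituted for the atoms, every $W$ vanishes on $[N]^\ell$. Put $V(x)=\prod_{j\in[N]}(x-j)$, and divide $W$ successively by $V(x_1),\dots,V(x_\ell)$. The remainder has degree less than $N$ in each variable and vanishes on $[N]^\ell$, so it is zero. Thus

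$$W=\sum_{i=1}^{\ell}V(x_i)\,G_{W,i},\tag{2}$$

where all polynomials have degree at most some $d=O(N)$ in each variable.

Conversely, suppose that the identities (2) hold with the true extensions of the built-in and letter predicates, and with arbitrary polynomials for the auxiliary predicates and the $G_{W,i}$. Then the auxiliary polynomials are Boolean on the grid and satisfy $\varphi$ there, so $w\in\mathcal L$.

**The test.** A *certificate* contains a table of values over $\mathbb F_q$ for each auxiliary predicate and each $G_{W,i}$. The test at $z\in\mathbb F_q^\ell$ checks two things:

- each table, of arity $a$ say, has degree at most $d$ in each variable on every axis-parallel plane through $(z_1,\dots,z_a)$;
- the identities (2) hold at $z$.

If $w\in\mathcal L$, some certificate passes at every $z$.

Suppose that a certificate fails on a fraction $\varepsilon$ of the points. By Lemma 2, each table agrees with a polynomial of degree at most $d$ in each variable outside a fraction $O(\varepsilon)$ of its points. Since $\varphi$ is plain, each table entry used in (2) is at a uniformly distributed point. These polynomials therefore satisfy (2) at a fraction $1-O(\varepsilon)$ of all $z$. The total degrees are $O(N)=o(q)$, so for small $\varepsilon$ the Schwartz–Zippel lemma shows that (2) holds identically. Hence there is a constant $\varepsilon_0>0$ such that, for $w\notin\mathcal L$, every certificate fails on a fraction at least $\varepsilon_0$.

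**Encoding the test.** Let the pair $(i,j)\in[N]^2$ code the number $(i-1)N+j-1$, and call the pair valid if this number is less than $q$. Store a table of arity $a$ in a predicate $T(\mathbf x,\mathbf y)$ of arity $2a+2$. Its value at $\mathbf x$ is the least valid $\mathbf y$ with $T(\mathbf x,\mathbf y)$, or $0$ if there is none. Code $z$ by a tuple $\mathbf z$ of $2\ell$ variables, and declare the test passed if $\mathbf z$ is invalid.

For fixed $\mathbf z$, the test depends on a constant number of predicates of arity at most six:

- the letter predicates;
- the unary predicates $x<z_i$, one for each variable of $\mathbf z$, which determine $\mathbf z$;
- the restrictions of the predicates $T$ to the axis-parallel planes through the points used by the test.

Each is defined by an atom without repeated variables, with parameters from $\mathbf z$. The test finds $q$, interpolates on planes, and evaluates $V$ and extensions of predicates of arity at most two. It therefore runs in time $O(N^e)$ for an absolute $e$. Only the implied constant depends on $\mathcal L$.

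Lemma 1 expresses the test with $\ell'=\ell(6,e)$ new variables. Substitute the defining atoms for the input predicates, and give each new auxiliary predicate the additional arguments $\mathbf z$. The result is a plain formula $\psi$. For each $\mathbf z$ separately, the new predicates can satisfy all $N^{\ell'}$ remaining groundings exactly when the test passes.

At least a fraction $2^{-\ell}$ of the tuples $\mathbf z$ are valid. So if $w\notin\mathcal L$, at least a fraction $\varepsilon_02^{-\ell}N^{-\ell'}$ of the groundings are violated. Take $c_0=\ell'+1$. ∎

## 6 Statistics with a Linear Error Bound

A *statistic* with free variables $\mathbf x$ is a rational linear combination of functions $\mathbf x\mapsto\Pr_{\mathbf y}[\omega\models\alpha(\mathbf x,\mathbf y)]$, where $\alpha$ is quantifier-free and equality-free. Each statistic is bounded uniformly over all worlds. Statistics are closed under sums, products (use disjoint tuples $\mathbf y$) and averaging over a free variable. A statistic without free variables is a rational combination of frequencies $Q(\alpha,\omega)$. We identify formulas with their $0/1$ values.

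**Theorem 5.** *Let $X\subseteq[0,1]^m$ be compact and NP-approximable. There are statistics $F=(F_1,\dots,F_m)$ and $\delta\ge0$ without free variables, and a constant $C$, such that:*

1. *for every $\theta\in X$ there are worlds $\omega_n$ on $[n]$ with $F(\omega_n)\to\theta$ and $\delta(\omega_n)\to0$;*
2. *$\operatorname{dist}(F(\omega),X)\le C\,\delta(\omega)$ for every finite world $\omega$.*

*Proof idea.* The penalty $\delta$ is a sum of squares, as is usual in flag algebras and finite forcing (Razborov 2007; Lovász and Szegedy 2011). When it is small, the domain splits into classes $A_1,A_2,\dots$ that carry the binary digits of a point. Theorem 4 certifies that this point is within $O(\delta)$ of $X$. The class sizes decay slowly enough that the many variables of $\psi$ cost only one factor of $N$.

The remaining difficulty is to read off the point. A sum of squares controls the class sizes only to order $\sqrt\delta$, whereas we need order $\delta$. We therefore let the world supply its own estimate $v$ of each tail of the binary expansion, and correct this estimate by a weighted sum of its residuals. The final error is a product of two errors of order $\sqrt\delta$. This is the principle behind doubly robust estimators (Robins, Rotnitzky, and Zhao 1994).

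*Proof.* Put $c=c_0+21$. For a word $w$ of length $N$ over $\{0,1\}^m$, let $\operatorname{val}(w)=\sum_j2^{-j}w_j$. Let $\mathcal L$ consist of the words whose value is within $2N^{-c}$ of some output of the machine for $X$ on input $N^c$. Then $\mathcal L\in\mathbf{NP}$, and

$$w\in\mathcal L\ \Longrightarrow\ \operatorname{dist}(\operatorname{val}(w),X)\le3N^{-c}.\tag{3}$$

Let $\psi(x_1,\dots,x_{k-2})$ be given by Theorem 4. Choose $N_0$ so that for $N\ge N_0$ the theorem applies and $2^{-N}\le N^{-c}$. For such $N$, the first $N$ binary digits of any point of $X$ form a word in $\mathcal L$.

Below, implied constants may depend on $X$ and $k$. They never depend on the world, on $j$ or on $N$.

**Numerical sequences.** Let $g(\tau)=\tau^{k+1}/(k+1)$ and $f(\tau)=\tau-g(\tau)$. Both are increasing and $1$-Lipschitz on $[0,1]$. Define

$$t_1=1,\qquad t_{j+1}=f(t_j),\qquad p_j=g(t_j)=t_j-t_{j+1}.$$

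The differences $t_{j+1}^{-k}-t_j^{-k}$ lie in $[1/2,2]$. Hence $t_j=\Theta(j^{-1/k})$ and $p_j=\Theta(j^{-1-1/k})$. The $p_j$ decrease and sum to $1$, and $1/p_j=O(j^2)$.

Choose a rational $\kappa>0$ so small that all the numbers

$$u_j=\frac{\kappa\,2^{-j}}{t_j^{ck}\,p_j\,p_{j+1}}$$

are at most $1$. They satisfy $u_j=2\rho(t_j)u_{j+1}$, where

$$\rho(\tau)=\big(f(\tau)/\tau\big)^{ck}\big(f(f(\tau))/\tau\big)^{k+1}.$$

This $\rho$ is a polynomial, it is positive on $[0,1]$, and $\rho(0)=1$.

**The language.** We use unary predicates $I,B_1,\dots,B_m$, binary predicates $L_1,L_2$, and the auxiliary predicates of $\psi$, each with one additional first argument. A *label* is the statistic $\mathbf x\mapsto\Pr_y[R(\mathbf x,y)]$ of a fresh predicate $R$. On $[n]$, its values can be set freely to any multiples of $1/n$ in $[0,1]$. We use labels $t(x)$ and $u(x)$, and a vector $v(x)$ of $m$ labels. Write

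$$S(x,y)=L_1(x,y)\wedge\neg L_2(x,y),\qquad (x\approx y)=\neg L_1(x,y)\wedge\neg L_1(y,x),$$

$$b(x)=(B_1(x),\dots,B_m(x)),\qquad \operatorname{res}(x,y)=b(x)+v(y)-2v(x).$$

Obtain $\psi'(x_0,\dots,x_{k-2})$ from $\psi$ as follows. Replace $\mathit{first}$, $\mathit{succ}$ and $<$ by $I$, $S$ and $L_1$. Replace $\mathit{last}(x)$ by $x\approx x_0$, and each auxiliary atom $R(\mathbf x)$ by $R(x_0,\mathbf x)$.

**The statistics.** The *cost* of a requirement "if $A$ then $P=0$" is $\mathbb E[A\cdot P^2]$, where the average is over its variables. Vector equations are taken coordinatewise. An inequality $P\ge0$ is treated as $P-\sigma=0$, with a fresh label $\sigma$ on the same variables. Let $\delta$ be the total cost of the following requirements, in which $f^i$ is the $i$-th iterate of $f$.

- **(R1)** If $I(y)$, then $t(y)=1$ and $u(y)=u_1$. If $\neg I(y)$, then $t(y)\le t_2$. Also, $\mathbb E_yI(y)=p_1$.
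- **(R2)** For $i=1,2$: if $L_i(x,y)$, then $t(y)\le f^i(t(x))$; if $\neg L_i(x,y)$, then $t(y)\ge f^{i-1}(t(x))$.
- **(R3)** $\mathbb E_yS(x,y)=g(f(t(x)))$.
- **(R4)** If $S(x,y)$, then $u(x)=2\rho(t(x))u(y)$ and $\operatorname{res}(x,y)=0$.
- **(R5)** If $x\approx y$, then $R(\dots,x,\dots)=R(\dots,y,\dots)$. This is required for each argument position of each $B_i$ and of each auxiliary predicate of $\psi'$, with distinct variables in the other positions.
- **(R6)** If $\neg\psi'(x_0,\dots,x_{k-2})\wedge\bigwedge_{i\ge1}\neg L_1(x_0,x_i)$, then $\prod_{j<N_0}(t(x_0)-t_j)=0$.

With $\zeta=\mathbb E_xI(x)/p_1$, define

$$F=\frac{2-\zeta}{p_1}\,\mathbb E_x[I(x)v(x)]+\frac1\kappa\,\mathbb E_{x,y}\big[S(x,y)\,u(x)\,t(x)^{ck}\operatorname{res}(x,y)\big].\tag{4}$$

**Proof of statement 1.** Write $\theta=\sum_{j\ge1}2^{-j}w_j$. Give the elements of $[n]$ positive integer ranks so that the proportion of rank $j$ tends to $p_j$. Let $I$ mark rank $1$, and let $L_i(x,y)$ mean $\operatorname{rank}(y)\ge\operatorname{rank}(x)+i$. At rank $j$, set

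$$b=w_j,\qquad t=t_j,\qquad u=u_j,\qquad v=\sum_{i\ge0}2^{-i-1}w_{j+i}.$$

Set each label $\sigma$ to the slack of its inequality, and round all labels to multiples of $1/n$.

Suppose that $x_0$ has rank $N\ge N_0$ and the other arguments of an auxiliary predicate have ranks at most $N$. Then interpret the predicate, through these ranks, by a fixed satisfying expansion of $w_1\cdots w_N$. In all other cases make it false.

All costs tend to zero. Moreover, $\operatorname{res}=O(1/n)$ on $S$ and $v=\theta+O(1/n)$ on $I$. Hence $F\to\theta$.

**Proof of statement 2.** Fix a finite world, and let $\mu$ be the uniform measure on its domain. We only use that the total cost is at most $\delta$, so we may assume $\delta>0$. Put $N=\lfloor\delta^{-1/c}\rfloor$. Since $F$ is bounded, we may assume that $N$ exceeds any given constant. Then $\delta\le N^{-c}=O(\delta)$.

*Step 1: a chain of reliable elements.* Let $D(x,y)$ be the sum of the integrands in the costs of (R2)–(R4), and let $D(x)=\mathbb E_yD(x,y)$. Each of these requirements holds at $(x,y)$ up to an error $\sqrt{D(x,y)}$. We construct elements $z_1,\dots,z_N$ with

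$$D(z_j)\le6\delta/p_j,\qquad |t(z_j)-t_j|\le6j\sqrt\delta/p_j=O(j^3\sqrt\delta).\tag{5}$$

By (R1), $\mu(I)\ge p_1/2$. So some $z_1\in I$ satisfies

$$D(z_1)+(t(z_1)-1)^2+(u(z_1)-u_1)^2\le2\delta/p_1.$$

Given $z_j$, let $T_{j+1}=\{y:S(z_j,y)\}$. By (R3) and (5),

$$|\mu(T_{j+1})-p_{j+1}|=O(j^3\sqrt\delta),\tag{6}$$

so $\mu(T_{j+1})\ge p_{j+1}/2$. Two applications of Markov's inequality give $z_{j+1}\in T_{j+1}$ with

$$D(z_{j+1})\le6\delta/p_{j+1},\qquad D(z_j,z_{j+1})\le6D(z_j)/p_{j+1}\le36\delta/p_{j+1}^2.$$

By (R2), $|t(z_{j+1})-f(t(z_j))|\le6\sqrt\delta/p_{j+1}$. Since $f$ is $1$-Lipschitz, (5) holds for $j+1$.

By (R4) and (5), $|u(z_j)-2\rho(t_j)u(z_{j+1})|=O(j^3\sqrt\delta)$. The factors $2\rho(t_j)$ are positive, and all but finitely many are at least $1$. Summing the errors gives

$$|u(z_j)-u_j|=O(j^4\sqrt\delta).\tag{7}$$

*Step 2: ranks.* Put $p_0=0$ and

$$A_j=\{y:\ t_j-p_j/2<t(y)\le t_j+p_{j-1}/2\},\qquad a_j=\mu(A_j).$$

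The elements of $A_j$ have *rank* $j$, and those with $t(y)=0$ have infinite rank. For $2\le j\le N$, let

$$\varepsilon_j(y)=\sqrt{D(z_{j-1},y)}+|t(z_{j-1})-t_{j-1}|+|u(z_{j-1})-u_{j-1}|.$$

By (5) and (7), $\mathbb E\,\varepsilon_j^2=O(j^8\delta)$. Requirements (R2) and (R4) give two facts:

- if $y\in T_j$, then $|t(y)-t_j|+|u(y)-u_j|=O(\varepsilon_j(y))$;
- if $y\notin T_j$, then $t(y)\le t_{j+1}+\varepsilon_j(y)$ or $t(y)\ge t_{j-1}-\varepsilon_j(y)$.

For $j=1$, take $T_1=I$ and let $\varepsilon_1(y)^2$ be the sum of the integrands of (R1). The same facts hold, without the last alternative.

Thus $\varepsilon_j=\Omega(p_j)$ on the symmetric difference $A_j\triangle T_j$. By Markov's inequality, $\mu(A_j\triangle T_j)=O(j^{12}\delta)$. Together with (6), or (R1) when $j=1$, this yields for $j\le N$

$$\int_{A_j}\big((t-t_j)^2+(u-u_j)^2\big)\,d\mu=O(j^{12}\delta),\qquad \frac{a_j}{p_j}=1+O(j^5\sqrt\delta).\tag{8}$$

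Here we used $j^{12}\delta\le j^3\sqrt\delta$. In particular, $a_j\ge p_j/2$.

Call a pair $(x,y)$ *wrong* if, for $i=1$ or $i=2$, the value of $L_i(x,y)$ differs from that of $\operatorname{rank}(y)\ge\operatorname{rank}(x)+i$. For a wrong pair with $x\in A_j$, (R2) gives

$$|t(x)-t_j|+\sqrt{D(x,y)}\ge p_{j+1}/2.$$

By (8) and Markov's inequality, for $j\le N$,

$$\mu^2\{(x,y)\text{ wrong}:x\in A_j\}=O(j^{16}\delta).\tag{9}$$

*Step 3: decoding a word.* For each predicate $R$ in (R5), let $R^*(j_1,\dots,j_a)$ be its majority value on $A_{j_1}\times\dots\times A_{j_a}$. The predicates $B_i^*$ define a word $w$ of length $N$. We show that $w\in\mathcal L$.

Let $\nu$ be the law of a uniform element of $A_j$, where $j\in[N]$ is uniform. Its density with respect to $\mu$ is at most $2/(Np_N)=O(N^{1/k})$. So for an event in at most $k$ independent variables, passing from $\mu$ to $\nu$ multiplies the probability by $O(N)$. By Step 2, each of $I$, $L_1$, $S$ and $\approx$ differs from the value prescribed by the ranks with $\nu$-probability $O(N^{18}\delta)$.

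Draw the arguments of $R$ from $\nu$, and resample one of them within its class. The old and new elements are two draws from $\nu$ conditioned on having equal rank, an event of probability $1/N$. By (R5), the value of $R$ therefore changes with probability $O(N^{19}\delta)$. The same bound holds when all arguments are resampled, one at a time.

Two independent copies of a bit with minority probability $\beta$ differ with probability $2\beta(1-\beta)\ge\beta$. Hence $R$ differs from $R^*$ with $\nu$-probability $O(N^{19}\delta)$.

Now draw $x_0,\dots,x_{k-2}$ from $\nu$ and condition on $x_0\in A_N$, which costs another factor $N$. No atom of $\psi'$ repeats a variable. So, except with probability $O(N^{20}\delta)$, all its atoms have their decoded values and all $\neg L_1(x_0,x_i)$ hold. On $A_N$ the product in (R6) is bounded away from zero, so the premise of (R6) holds with probability $O(N^2\delta)$.

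It follows that the expansion of $w$ by the predicates $R^*(N,\cdot)$ violates a fraction $O(N^{20}\delta)=O(N^{-c_0-1})$ of the groundings of $\psi$. By Theorem 4, $w\in\mathcal L$. By (3),

$$\operatorname{dist}(\operatorname{val}(w),X)=O(\delta).\tag{10}$$

*Step 4: evaluating $F$.* Let $\bar b_j$ and $\bar v_j$ be the means of $b$ and $v$ on $A_j$. By (R5) and (9), the pairs in $A_j^2$ with $b(x)\ne b(y)$ have measure $O(j^{16}\delta)$. Dividing by $a_j^2$ gives

$$\bar b_j=w_j+O(j^{20}\delta).\tag{11}$$

We have $\mu(I\triangle A_1)=O(\delta)$ and $(2-\zeta)\zeta=1-(1-\zeta)^2=1-O(\delta)$. So the first term of (4) is $\bar v_1+O(\delta)$.

Split the second term according to the rank of $x$. On $A_j$ we have $t(x)^{ck}=O(j^{-c})$, so all ranks from $N$ onwards together contribute $O(N^{-c})=O(\delta)$.

Fix $j<N$. By (9), replacing $S(x,y)$ by the condition $y\in A_{j+1}$ changes the contribution of $A_j$ by $O(j^{16-c}\delta)$. By (8) and the definition of $u_j$, every $x\in A_j$ satisfies

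$$\Big|\frac{u(x)t(x)^{ck}}\kappa-\frac{2^{-j}}{a_ja_{j+1}}\Big|=O(j^{-c})\Big(|u(x)-u_j|+j\,|t(x)-t_j|+j^5\sqrt\delta\Big).$$

Restricted to $A_j\times A_{j+1}$, this difference has $L^2(\mu^2)$-norm $O(j^{7-c}\sqrt\delta)$, by (8). On the same set, $\operatorname{res}$ has norm $O(j^8\sqrt\delta)$, by (R4) and (9). By the Cauchy–Schwarz inequality, the contribution of $A_j$ is therefore

$$2^{-j}\big(\bar b_j+\bar v_{j+1}-2\bar v_j\big)+O(j^{16-c}\delta).$$

The error terms sum to $O(\delta)$. The terms in $\bar v$ telescope to $2^{1-N}\bar v_N-\bar v_1$. Adding the first term of (4) and using (11), we get

$$F=\sum_{j<N}2^{-j}\bar b_j+O(\delta+2^{-N})=\operatorname{val}(w)+O(\delta).$$

Together with (10), this proves statement 2. ∎

## 7 Realizing Convex Bodies and Entropy Functions

*Proof of Theorem 2.* Statement 2 implies statement 1 by Theorem 1. So does statement 3, because for a rational $z\in K$ the map $(a,y)\mapsto y+(1-a)z$ takes the pyramid onto $K$. Now assume statement 1, and apply Theorem 5 to $X=K$.

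**Absorbing the error.** Choose a rational point $z$ and $\eta>0$ such that $K$ contains the ball of radius $\eta$ around $z$. Choose positive integers $B$ and $M$ such that $\delta\le B$ in all worlds and $M\ge BC/\eta$. Define the statistic

$$G=z+(1-\delta/B)^M(F-z).$$

In every finite world, $F-z\in(1+C\delta/\eta)(K-z)$. Also,

$$(1-\delta/B)^M(1+C\delta/\eta)\le\exp(-M\delta/B+C\delta/\eta)\le1.$$

Hence $G(\omega)\in K$ for every finite world. This is the step that needs an error bound linear in $\delta$. By Theorem 5, every $\theta\in K$ is also a limit of values $G(\omega_n)$, with $\omega_n$ on $[n]$.

**Moving the coefficients into $(0,1)$.** Write $G=\mathbb E\,\gamma(x_1,\dots,x_l)$, where the rational vector $\gamma$ depends only on the truth values of the equality-free atoms in these variables. For $l'>l$, let $\gamma'(x_1,\dots,x_{l'})$ be the average of $\gamma(x_{i_1},\dots,x_{i_l})$ over all tuples of distinct indices. Then $G=\mathbb E\,\gamma'$.

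Any tuple $(x_1,\dots,x_{l'})$ defines a world $\omega'$ on $[l']$ by pulling back the predicates, and

$$\gamma'(x_1,\dots,x_{l'})=G(\omega')+O(1/l').$$

Since $G(\omega')\in K$, all values of $\gamma'$ lie in $(0,1)^m$ once $l'$ is large. Fix such an $l'$, and let $J\ge2$ be a common denominator of these finitely many values.

**Passing to single formulas.** Take a fresh binary predicate $\prec$ and fresh variables $y_1,\dots,y_J$. The formulas

$$\beta_j=\bigwedge_{j'\ne j}\big(y_j\prec y_{j'}\wedge\neg(y_{j'}\prec y_j)\big),\qquad j\in[J],$$

are mutually exclusive. By symmetry, they have equal frequencies in every world. Define

$$\alpha_0=\bigvee_j\beta_j,\qquad \alpha_i=\bigvee_j\big(\beta_j\wedge[J\gamma'_i(\mathbf x)\ge j]\big)\quad(i\in[m]),$$

where the bracket is written as a Boolean combination of atoms. Then, in every world,

$$Q(\alpha_i,\omega)=Q(\alpha_0,\omega)\,G_i(\omega).$$

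The frequency of $\alpha_0$ is $0$ if $\prec$ is empty, and $1-O(1/n)$ if $\prec$ is a strict linear order. So the polytopes of $(\alpha_0,\dots,\alpha_m)$ lie in the pyramid and approach each of its points. This proves statement 3. If $\Gamma$ requires $\prec$ to be a strict linear order, the polytopes of $(\alpha_1,\dots,\alpha_m)$ lie within $O(1/n)$ of $K$ and approach each point of $K$. This proves statement 2. ∎

*Proof of Theorem 3.* Necessity is Theorem 1. For sufficiency, choose a rational $h_0$ with $0<h_0<\inf s$ and an integer $M>\max s$. The convex body

$$K'=\{(\theta,h/M):\theta\in K,\ h_0\le h\le s(\theta)\}\subseteq(0,1)^{m+1}$$

is the image of $\operatorname{hyp}(s)$ under $(\theta,h)\mapsto(\theta,\max(h,h_0)/M)$. It is therefore NP-approximable, and Theorem 2 realizes it by formulas $\alpha_1,\dots,\alpha_{m+1}$ on ordered domains.

Choose $r$ larger than all arities used so far and than the number of variables of $\alpha_{m+1}$. Add predicates $U_1,\dots,U_M$ of arity $r$, with the hard constraints

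$$\forall\mathbf x:\ U_i(\mathbf x)\Rightarrow\alpha_{m+1}(\mathbf x),$$

where $\alpha_{m+1}$ ignores the surplus variables. Let $\Phi=(\alpha_1,\dots,\alpha_m)$.

The old predicates carry $O(n^{r-1})$ bits. Once they are fixed, the new ones have exactly $2^{Mn^rQ(\alpha_{m+1},\omega)}$ interpretations. So every distribution $p$ satisfies

$$n^{-r}H(p)\le M\,\mathbb E_p\,Q(\alpha_{m+1},\omega)+O(1/n).$$

Conversely, start from any distribution of the old predicates and choose the new ones uniformly. This gives $n^{-r}H(p)\ge M\,\mathbb E_p\,Q(\alpha_{m+1},\omega)$. The polytopes of $(\alpha_1,\dots,\alpha_{m+1})$ converge to $K'$, so $\mathbf{ENT}_n\to\operatorname{hyp}(s)$. ∎

### 7.1 A Corollary for Phase Transitions of Markov Logic Networks

By (1) and Theorem 1, the free energy $n^{-r}\log_2Z_n(\lambda)$ converges to the maximum of $\langle\lambda,\theta\rangle+h$ over $\mathbf{ENT}_\infty$. So Theorem 3 also describes the limiting free energies. We spell out the case of one weight. Raising the weight of a formula never lowers its expected frequency, and the next corollary shows that this response need have no further regularity.

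**Corollary 6.** *Let $\chi:\mathbb R\to[\frac14,\frac34]$ be non-decreasing, with $\chi(\lambda)=\frac14$ for $\lambda<0$ and $\chi(\lambda)=\frac34$ for $\lambda>1$. Suppose that the integrals $\int_0^{i/n}\chi$, $i\in[n]$, can be computed within $1/n$ in time polynomial in $n$. Then there is an MLN with hard constraints and a single soft formula $\alpha$ in which the expected frequency of $\alpha$ at weight $\lambda$ converges to $\chi(\lambda)$, at every continuity point of $\chi$.*

*Proof.* Let $\phi(\lambda)=1+\int_0^\lambda\chi$. On $K=[\frac14,\frac34]$, define

$$s(\theta)=\inf_{\lambda\in\mathbb R}(\phi(\lambda)-\lambda\theta)=\min_{0\le\lambda\le1}(\phi(\lambda)-\lambda\theta).$$

This function is concave, $1$-Lipschitz and at least $\frac12$. A grid search approximates it in polynomial time, so Theorem 3 applies. By convex duality, the free energies of the resulting MLN converge to $\phi$. They are convex, and their derivatives are the expected frequencies of $\alpha$. Derivatives of convergent convex functions converge wherever the limit is differentiable. ∎

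For example, $\chi$ can be a rescaled Cantor function, or it can jump at every rational number in $(0,1)$.

## 8 Conclusion

We characterized the convex bodies that are limits of relational marginal polytopes, and the concave functions that are limiting values of relational marginal problems. Up to rescaling, both classes are defined by approximability in nondeterministic polynomial time. The resource that characterizes first-order spectra thus also characterizes the large-domain geometry of relational statistics.

The arities in our construction grow with the running time of the approximating machine. It remains open which shapes occur over a fixed language, such as that of graphs.

## A Lemmas Used in Theorem 4

*Proof of Lemma 1.* We follow the tableau construction of Fagin (1974) and count its variables. Write all input predicates on parallel tracks of $N^a$ tape cells, and put the nondeterministic guesses on one more track. For large $N$, a deterministic one-tape machine checks the guesses in fewer than $N^d$ steps, where $d\ge a$ depends only on $a$ and $e$. The number of input predicates affects only the alphabet and the constant factors. The machine accepts by staying on the first cell in an accepting state.

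Index times and cells by $d$-tuples. For each possible cell content, including the state if the head is there, introduce a predicate of arity $2d$. Require that:

- every cell has exactly one content at each time;
- the first row holds the input, arbitrary guesses and the initial state;
- each later cell follows from the at most three adjacent cells in the previous row;
- the first cell of the last row is accepting.

Equality is definable from $<$ without quantifiers, and the lexicographic successor of tuples is likewise definable from the built-in predicates. So these conditions form a plain formula in two time tuples and three cell tuples. Take $\ell(a,e)=5d$. ∎

*Proof of Lemma 2.* The argument follows Raz and Safra (1997), Ben-Sasson and Sudan (2006) and Viderman (2015). All polynomials below have degree at most $d$ in each variable. The case $a=2$ is trivial, so let $a\ge3$.

On each of the $aq$ axis-parallel hyperplanes $H$, choose a polynomial $T_H$ closest to $T$. By induction, the mean fraction of disagreements is some $\varepsilon'\le C_{a-1}\varepsilon$.

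Two non-parallel hyperplanes *conflict* if their polynomials differ on the intersection. They then differ on at least half of it, by the Schwartz–Zippel lemma. Hence at most a fraction $4\varepsilon'$ of the non-parallel pairs conflict. Call a hyperplane *bad* if it has at least $q/4$ conflicts, and *good* otherwise. At most $16a^2\varepsilon'q$ hyperplanes are bad.

Suppose that $H$ and $H'$ conflict, and choose a third coordinate. The polynomial $T_H-T_{H'}$ on $H\cap H'$ vanishes identically for at most $d$ values of that coordinate. Each of the other $q-d\ge q/2$ values gives a hyperplane that conflicts with $H$ or with $H'$. So one of $H$ and $H'$ is bad, and good hyperplanes never conflict with each other.

Take $C_a=32a^2C_{a-1}$. We may assume $16a^2\varepsilon'\le1/2$, since the claim is otherwise trivial. Interpolate the polynomials of $d+1$ good hyperplanes of the form $x_1=\text{const}$ to a polynomial $P$. On each good hyperplane $H$ of the form $x_2=\text{const}$, the polynomials $P$ and $T_H$ agree for $d+1$ values of $x_1$, and hence everywhere. Thus $P$ differs from $T$ on at most a fraction $16a^2\varepsilon'+a\varepsilon'\le C_a\varepsilon$ of the points. ∎
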